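# Spectral Ensemble Clustering by Additivity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral Ensemble Clustering (SEC) fuses several partitions of a data set through a normalized cut of their co-association matrix. Its main theorem, due to Liu, Liu, Wu, Tao and Fu, identifies this problem with weighted K-means on rescaled binary vectors. We prove the theorem from one observation: the cost that a center saves on an instance is linear in the instance's binary vector and weight, so a whole cluster can be treated as a single instance. The proof uses no projection matrix, no kernel and no separate argument that the mean is the best center. It covers the nearest-center objective in the original statement, including ties and unused centers. The same formula gives the consensus function of SEC and the results on incomplete basic partitions.

**Categories and Subject Descriptors:** I.5.3 [**Pattern Recognition**]: Clustering

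**General Terms:** Theory

**Keywords:** Consensus Clustering, Normalized Cut, Weighted K-means

## 1. INTRODUCTION

Ensemble clustering turns several basic partitions of the same data into one. A standard approach counts how often each pair of instances is clustered together and cuts the resulting graph, which can have quadratically many edges. Liu et al. [8, Theorem 1] showed that for the normalized cut the graph is unnecessary, because weighted K-means on sparse vectors has an equivalent objective. Their theorem is an explicit instance of the link between normalized cuts and weighted kernel K-means found by Bach and Jordan [1] and Dhillon, Guan and Kulis [5].

Proofs of such equivalences fall into two groups. *Matrix proofs* write the K-means cost as the residual of a projection. For instance, [8, Appendix A], following [5], builds a projector for each cluster, expands a trace using idempotence, and assembles a block matrix. A compact unweighted form appears in [4]. *Scalar proofs* work with sums over a cluster, either through pairwise distances [6] or by inserting the centroid into the cost and expanding [10, Eqs. 35–36], [8, Appendix B]. This direct expansion is the simplest earlier argument we know. It evaluates the cost only at the centroids, so the nearest-center objective requires a second argument, that centroids are optimal.

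Here one step replaces both. We expand a single square, for one vector and an arbitrary center, and note that the result is linear. The centroid, its optimality and the normalized cut objective then appear together in one formula.

The ingredients are not new. The formula is a form of the classical König–Huygens identity, whose Bregman version underlies [2, Proposition 1]. The linear expression is the quadratic transform of Shen and Yu [9]. The closest use of it is by Chen et al. [3], who apply it to normalized cuts, with a square root of the similarity matrix, to design an optimizer. Yu and Jin [11] also work with savings in place of costs in a weighted K-means problem. Our contribution is the shorter route from these ideas to the full theorem, and the proofs invoke none of these works.

## 2. THE SPECTRAL ENSEMBLE PROBLEM

Let $\mathcal X$ be a set of $n$ instances with basic partitions $\pi_1,\dots,\pi_r$, and fix $1\le K\le n$. The co-association matrix [7] and the degrees are

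$$\mathbf S(x,y)=|\{i:\pi_i(x)=\pi_i(y)\}|,\qquad w(x)=\sum_{y\in\mathcal X}\mathbf S(x,y)\ge r>0 .$$

Put $\mathbf D=\mathrm{diag}(w(x))$. A *$K$-partition* $\pi=(C_1,\dots,C_K)$ divides $\mathcal X$ into $K$ nonempty clusters. With $\mathbf H$ its $n\times K$ indicator matrix, SEC maximizes $T(\pi)/K$, where

$$T(\pi)=\mathrm{tr}(\mathbf Z^\top\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}\mathbf Z),\qquad \mathbf Z=\mathbf D^{1/2}\mathbf H(\mathbf H^\top\mathbf D\mathbf H)^{-1/2}. \tag{1}$$

The first factor of $\mathbf Z$ is misprinted as $\mathbf D^{-1/2}$ in [8]. The constraint $\mathbf Z^\top\mathbf Z=\mathbf I$ imposed there calls for $\mathbf D^{1/2}$.

### 2.1 From Additivity to Weighted K-means

Let $b(x)$ be the binary vector with one coordinate for each cluster of each basic partition, equal to 1 when that cluster contains $x$. Then $\mathbf S(x,y)=\langle b(x),b(y)\rangle$ and $\|b(x)\|^2=r$. For nonempty $C\subseteq\mathcal X$, write

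$$b(C)=\sum_{x\in C}b(x),\qquad w(C)=\sum_{x\in C}w(x),\qquad \mu(C)=\frac{b(C)}{w(C)} .$$

The centroids of $\pi$ are $M_\pi=(\mu(C_1),\dots,\mu(C_K))$. The cost of serving $x$ from a center $m$ is

$$\ell(x,m)=w(x)\Big\|\frac{b(x)}{w(x)}-m\Big\|^2 .$$

For arbitrary centers $M=(m_1,\dots,m_K)$, define

$$L(\pi,M)=\sum_{k=1}^K\sum_{x\in C_k}\ell(x,m_k),\qquad F(M)=\sum_{x\in\mathcal X}\min_k\ell(x,m_k).$$

Thus $F$ is the objective $\sum_i f_{m_1,\dots,m_K}(x_i)$ of [8]. We call $\pi$ an *optimal weighted K-means clustering* if $M_\pi$ minimizes $F$ and every instance lies in the cluster of a nearest centroid. The main theorem follows, with all proofs deferred to the appendix.

**THEOREM 1.** *Let $c=\sum_x r/w(x)$. For every $K$-partition $\pi$ and all centers $M$,*

$$L(\pi,M)=c-T(\pi)+\sum_{k=1}^K w(C_k)\,\|\mu(C_k)-m_k\|^2. \tag{2}$$

*In particular, $L(\pi,M_\pi)=c-T(\pi)$. Moreover,*

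$$\min_M F(M)=c-\max_\pi T(\pi),$$

*and $\pi$ maximizes the SEC objective if and only if it is an optimal weighted K-means clustering.*

**REMARK 1.** *The identity $L(\pi,M_\pi)=c-T(\pi)$ is what [8, Appendix A] establishes. The last two assertions account for the minimum over $k$ in the statement of [8, Theorem 1], which that proof leaves implicit.*

**REMARK 2.** *Compared with the matrix proofs, ours drops the projectors and the trace calculus. Compared with direct expansion, it drops the substitution of the centroid into the cross term and the separate optimality argument. This second saving is modest, since direct expansion is already brief. For the identity at the centroids alone, the two proofs have about the same length.*

**REMARK 3.** *As in [8], $\mathbf Z$ must come from a partition, and the value identity fails for the eigenvector relaxation. Take the basic partitions $12|3$ and $1|23$, with $K=2$. The largest value of $T$ is $6/7+2/3$. The eigenvalues of $\mathbf D^{-1/2}\mathbf S\mathbf D^{-1/2}$ are $1$, $2/3$ and $1/6$, so the relaxed maximum is $1+2/3$.*

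### 2.2 The Consensus Function

The proof also yields [8, Theorem 2]. Let $n^{(i)}_{kj}$ count the instances of $C_k$ in the $j$-th cluster of $\pi_i$. Put $n_{k+}=|C_k|$, $p_{k+}=n_{k+}/n$ and $p^{(i)}_{kj}=n^{(i)}_{kj}/n$.

**THEOREM 2.** *Every $K$-partition satisfies $T(\pi)=n\sum_{i=1}^rU(\pi,\pi_i)$, where*

$$U(\pi,\pi_i)=\sum_{k=1}^K\frac{n_{k+}}{w(C_k)}\,p_{k+}\sum_j\Big(\frac{p^{(i)}_{kj}}{p_{k+}}\Big)^2. \tag{3}$$

## 3. INCOMPLETE BASIC PARTITIONS

Suppose now that $\pi_i$ labels only a nonempty subset $\mathcal X_i$. For $x\in\mathcal X_i$, let $b_i(x)$ be the indicator vector of its label, and fix any weight $w_i(x)>0$. A center $m_k$ has one block $m_{k,i}$ for each basic partition. For an assignment $\pi=(C_1,\dots,C_K)$, with empty clusters allowed, set $C_{ki}=C_k\cap\mathcal X_i$ and

$$\tilde L(\pi,M)=\sum_{k,i}\sum_{x\in C_{ki}}w_i(x)\Big\|\frac{b_i(x)}{w_i(x)}-m_{k,i}\Big\|^2 .$$

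Extend $b_i$ and $w_i$ to sets by summation, and put $\mu_{ki}=b_i(C_{ki})/w_i(C_{ki})$. Sums over $k,i$ omit the empty $C_{ki}$.

The two-phase iteration first moves each instance to a cheapest center, leaving it in place if its current center is cheapest. It then sets $m_{k,i}=\mu_{ki}$ for every nonempty $C_{ki}$.

**THEOREM 3.** *With $\tilde c=\sum_i\sum_{x\in\mathcal X_i}1/w_i(x)$, we have*

$$\tilde L(\pi,M)=\tilde c-\sum_{k,i}\frac{\sum_j(n^{(i)}_{kj})^2}{w_i(C_{ki})}+\sum_{k,i}w_i(C_{ki})\,\|\mu_{ki}-m_{k,i}\|^2, \tag{4}$$

*and the two-phase iteration stops after finitely many rounds.*

**REMARK 4.** *The subtracted sum equals $\sum_i|\mathcal X_i|\,U_i$, where $U_i$ is the utility (3) computed within $\mathcal X_i$ with weights $w_i$. This recovers the weighting by $|\mathcal X_i|/n$ in [8, Theorem 5]. Finite termination is [8, Theorem 6].*

## 4. CONCLUSIONS

The equivalence between SEC and weighted K-means follows from the linearity of the saving made by a center. One expanded square gives the objective identity and the optimality of centroids together. It replaces the four calculations in Appendices A, B, E and F of [8]. The robustness and generalization bounds of that paper are separate results and are not treated here.

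## 5. REFERENCES

[1] F. Bach and M. Jordan. Learning spectral clustering. In *Proceedings of NIPS*, 2003.

[2] A. Banerjee, S. Merugu, I. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *JMLR*, 6:1705–1749, 2005.

[3] Y. Chen, B. Huang, L. Zhao, C. Ding, and K. Shen. Normalized cuts and data clustering via matrix fractional programming. arXiv:2610.36616, 2026. Preliminary version in *NeurIPS*, 2024.

[4] M. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. arXiv:1410.6801, 2014.

[5] I. Dhillon, Y. Guan, and B. Kulis. Kernel k-means, spectral clustering and normalized cuts. In *Proceedings of KDD*, 2004.

[6] G. França, M. Rizzo, and J. Vogelstein. Kernel k-groups via Hartigan's method. arXiv:1710.09859, 2017.

[7] A. Fred and A. Jain. Combining multiple clusterings using evidence accumulation. *PAMI*, 2005.

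[8] H. Liu, T. Liu, J. Wu, D. Tao, and Y. Fu. Spectral ensemble clustering. In *Proceedings of KDD*, 2015.

[9] K. Shen and W. Yu. Fractional programming for communication systems, Part I: Power control and beamforming. *IEEE Transactions on Signal Processing*, 2018.

[10] M. Tang, D. Marin, I. Ben Ayed, and Y. Boykov. Kernel cuts: MRF meets kernel & spectral clustering. arXiv:1506.07439, 2015.

[11] J. Yu and B. Jin. Exact polynomial-time algorithms for weighted partial K-means with individual exclusion costs. arXiv:2612.05325, 2026.

## APPENDIX

### A. PROOF OF THEOREM 1

*Proof.* For a vector $u$ and a weight $t>0$, moving a center from $0$ to $m$ saves

$$\frac{\|u\|^2}{t}-t\Big\|\frac ut-m\Big\|^2=2\langle u,m\rangle-t\|m\|^2 .$$

The right side is linear in $(u,t)$. So the values of the left side at the pairs $(b(x),w(x))$, $x\in C$, add up to its value at $(b(C),w(C))$:

$$\sum_{x\in C}\Big(\frac{\|b(x)\|^2}{w(x)}-\ell(x,m)\Big)=\frac{\|b(C)\|^2}{w(C)}-w(C)\,\|\mu(C)-m\|^2. \tag{5}$$

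The $k$-th column of $\mathbf D^{-1/2}\mathbf Z$ is the indicator of $C_k$ divided by $\sqrt{w(C_k)}$, so

$$T(\pi)=\sum_k\frac{\sum_{x,y\in C_k}\mathbf S(x,y)}{w(C_k)}=\sum_k\frac{\|b(C_k)\|^2}{w(C_k)}. \tag{6}$$

Summing (5) over $(C,m)=(C_k,m_k)$ proves (2).

Now let $T^*=\max_\pi T(\pi)$. Given $M$, group the instances by nearest center, breaking ties arbitrarily. If fewer than $K$ groups are nonempty, split groups until there are $K$, each piece keeping its center. This is possible because $K\le n$. The resulting partition $\pi'$ and centers $M'$ satisfy $F(M)=L(\pi',M')\ge c-T^*$ by (2). Hence, for every $K$-partition $\pi$,

$$c-T(\pi)=L(\pi,M_\pi)\ \ge\ F(M_\pi)\ \ge\ \inf_M F(M)\ \ge\ c-T^* .$$

Taking $\pi$ to be a maximizer of $T$ shows that the infimum is attained and equals $c-T^*$. Therefore $T(\pi)=T^*$ exactly when the first two inequalities are equalities. The first equality says that every instance lies in the cluster of a nearest centroid, and the second says that $M_\pi$ minimizes $F$. ∎

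### B. PROOF OF THEOREM 2

*Proof.* Cancelling $n_{k+}$ in (3) gives $nU(\pi,\pi_i)=\sum_{k,j}(n^{(i)}_{kj})^2/w(C_k)$. The numbers $n^{(i)}_{kj}$ are the coordinates of $b(C_k)$, so the sum over $i$ is (6). ∎

### C. PROOF OF THEOREM 3

*Proof.* Identity (5) holds for arbitrary vectors and positive weights. Apply it to $b_i$ and $w_i$ on each nonempty $C_{ki}$, with $m=m_{k,i}$. Since $\|b_i(x)\|=1$ and $b_i(C_{ki})$ has coordinates $n^{(i)}_{kj}$, summing gives (4).

An assignment phase that moves an instance strictly lowers $\tilde L$. An update phase sets the last sum in (4) to zero, so it cannot raise $\tilde L$, and it leaves a value that depends only on $\pi$. There are at most $K^n$ such values, so only finitely many rounds move an instance. ∎
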